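# THE LENGTH OF SMOOTHING PATHS FOR MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the minimizer of the Gabriel–Moré smoothed residual can travel while the smoothing parameter is halved, for affine problems with a positive definite Jacobian on a bounded box. Each coordinate is measured in units of its width $w_i$. If consecutive sorted widths differ by at most a fixed factor $\gamma<9$, the worst-case length is at least of order $(\sum w_i/\min w_i)^{1/2}$ for every density with finite absolute mean, and the Chen–Harker–Kanzow–Smale density attains this order. The length can thus be exponential in the dimension $n$, whereas the $3n$-variable formulation of Chen and Mangasarian with the latter density always has length $O(\sqrt n)$. Equal widths do not prevent oscillation: for every density with finite absolute mean there is a strictly convex quadratic program on the unit cube, with $O(n)$-bit coefficients, in which the distance from one variable to its bound changes by a factor of seven $2^{n-2}$ times.

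## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^n$, and let $l<u$ be finite bounds with widths $w_i=u_i-l_i$. The mixed complementarity problem asks for $x\in[l,u]$ such that

$$
f_i(x)>0\ \Rightarrow\ x_i=l_i,\qquad f_i(x)<0\ \Rightarrow\ x_i=u_i. \tag{1.1}
$$

Gabriel and Moré [10] choose a density $\rho$ with finite absolute mean $\kappa=\int|s|\rho(s)\,ds$, form the residual

$$
r_\lambda(x)=x-p_\lambda(x-f(x)),\qquad [p_\lambda(z)]_i=\int_{-\infty}^{+\infty}\operatorname{mid}(l_i,u_i,z_i-\lambda s)\rho(s)\,ds, \tag{1.2}
$$

and approximately minimize $\frac12\|r_\lambda\|^2$ as $\lambda$ decreases to zero. They prove that regular limit points solve (1.1), whichever density is used. They also raise two points that their analysis leaves open. They suggest that (1.2) is better suited to computation than the formulation of Chen and Mangasarian [7], which has $3n$ variables. They also ask whether the normal density keeps the advantages that it has in global optimization.

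We examine both points through the length of the path of minimizers, in the favorable case where $f'(x)$ is always positive definite. Every point is then regular, and the least squares problem has a single stationary point $x(\lambda)$. Define

$$
\ell(f,\Lambda)=\int_{\Lambda/2}^{\Lambda}\|x'(\lambda)\|_w\,d\lambda,\qquad \|v\|_w^2=\sum_i (v_i/w_i)^2,
$$

and let $L_\rho(w)$ be the supremum of $\ell(f,\Lambda)$ over all $\Lambda>0$ and all *affine* $f$ with a positive definite Jacobian. This quantity turns out to be governed by

$$
R(w)=\frac{w_1+\cdots+w_n}{\min_i w_i}.
$$

Our main result is that $L_\rho(w)\ge c\sqrt{R(w)}$ for every density, provided that the $j$th smallest width is at most $\gamma^{j-1}$ times the smallest, for some $\gamma<9$. Here $c>0$ depends only on $\rho$ and $\gamma$. A matching upper bound holds on every bounded box for even densities comparable to $(1+|s|)^{-3}$. These include the Chen–Harker–Kanzow–Smale (CHKS) density $2(s^2+4)^{-3/2}$. With the CHKS density, the Chen–Mangasarian path has length $O(\sqrt n)$ on every bounded box. The reduction from $3n$ to $n$ variables can therefore lengthen the path exponentially, and no choice of density avoids this.

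In related work, Chen and Harker [6] studied the existence of smoothing paths. Burke and Xu [4] and Chen and Chen [5] obtained linear convergence of path-following methods, with problem-dependent rates. Dai, Diao, Liu, and Zhang [8] recently proved a polynomial iteration bound for a CHKS method in symmetric cone programming, where bounds are one-sided.

Exponentially long paths are known for pivoting methods (Murty [13]) and for regularization paths (Gärtner, Jaggi, and Maria [11], Mairal and Yu [12]). The examples for central paths use exponentially many constraints (Deza, Nematollahi, and Terlaky [9]) or exponentially many digits and halvings of the parameter (Allamigeon et al. [1, 2]). Our examples have $n$ variables, no constraints other than bounds, and one halving of a parameter that enters only through the smoothing. We know of no earlier length bounds of this kind for (1.2).

Section 2 collects properties of $p_\lambda$, and Section 3 proves the upper bounds. Section 4 proves the matching lower bound. It also gives a convex quadratic program on which all paths of approximate minimizers, with residuals below a fixed small fraction of the widths, are exponentially long. Section 5 treats the unit cube. There every density admits exponentially many oscillations in relative terms. Moreover, every density with mean zero and finite variance, such as the normal density, admits exponential Euclidean length, compared with order $\sqrt n$ for the CHKS density.

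A positive definite matrix need not be symmetric. All densities have finite absolute mean, and the constants $c$, $C$, and those in $O(\cdot)$ may depend on the density but not on $n$. When $x$ and $\lambda$ are understood, we write $z=x-f(x)$ and $r=r_\lambda(x)$. We set $\alpha_+=\max\{\alpha,0\}$.

## 2 Smoothing Functions

We omit the index $i$ in statements about a single coordinate. Let

$$
F(t)=\int_{-\infty}^{-t}\rho(s)\,ds .
$$

This function is continuous and nonincreasing, and $F(t)\le\kappa/t$ for $t>0$. Replacing $x$ by $l+u-x$, $f(x)$ by $-f(l+u-x)$, and $\rho(s)$ by $\rho(-s)$ changes only the sign of the residual. We may therefore assume that $F(0)>0$.

Fubini's theorem gives $p_\lambda(z)=l+\int_l^uF((y-z)/\lambda)\,dy$, and thus

$$
F\Big(\frac{u-z}{\lambda}\Big)\le\frac{p_\lambda(z)-l}{w}\le F\Big(\frac{l-z}{\lambda}\Big). \tag{2.1}
$$

The function $p_\lambda(z)$ is continuously differentiable in $(z,\lambda)$, with

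$$
\frac{\partial p}{\partial z}=\int_J\rho(s)\,ds,\qquad \frac{\partial p}{\partial\lambda}=-\int_Js\rho(s)\,ds,\qquad J=\Big[\frac{z-u}{\lambda},\frac{z-l}{\lambda}\Big]. \tag{2.2}
$$

We use two results of [10]. Lemma 2.4 there states that $|p_\lambda(z)-\operatorname{mid}(l,u,z)|\le\kappa\lambda$. Theorem 4.3 there implies that $I-D+DA$ is nonsingular if $A$ is positive definite and $D$ is diagonal with entries in $[0,1]$.

**Lemma 2.1** *If $f$ is continuously differentiable with a positive definite Jacobian everywhere, then $\frac12\|r_\lambda\|^2$ has exactly one stationary point $x(\lambda)$. This point is a zero of $r_\lambda$, lies in $[l,u]$, and is continuously differentiable in $\lambda$.*

**Proof.** The matrix $r_\lambda'(x)$ has the form $I-D+DA$, so the stationary points are the zeros of $r_\lambda$. Since $p_\lambda$ maps into $[l,u]$, Brouwer's theorem provides a zero. If $x$ and $y$ are zeros, then $(I-D+DA)(x-y)=0$, where $A$ is the average of $f'$ over the segment from $y$ to $x$ and $D$ contains difference quotients of $p_\lambda$. Hence $x=y$. The implicit function theorem gives differentiability. ∎

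In this section and in Section 4 we use the normalized coordinate

$$
\xi=(2x-l-u)/w,
$$

which maps $[l,u]$ onto $[-1,1]$. Our examples have two kinds of variables. A variable of the first kind is subject to a strong force and behaves almost as if there were no smoothing.

**Lemma 2.2** *Suppose that, at some point, $|r|\le\theta w$ and $f=G(\xi-\alpha)$, where $G\ge w$ and $\alpha\in\mathbb R$. Then*

$$
|\xi-\operatorname{mid}(-1,1,\alpha)|\le4\theta+\sqrt{2\kappa\lambda/G}.
$$

**Proof.** Let $y\in[l,u]$. Since $P=\operatorname{mid}(l,u,z-\lambda s)$ is a projection,

$$
(z-P)(y-P)\le\lambda s(y-P)\le\lambda|s|w .
$$

The left side is convex in $P$, so Jensen's inequality yields

$$
(z-p_\lambda(z))(y-p_\lambda(z))\le\kappa\lambda w. \tag{2.3}
$$

Let $\zeta=\xi-2r/w\in[-1,1]$ be the normalized coordinate of $p_\lambda(z)$, and choose $y$ with normalized coordinate $\eta=\operatorname{mid}(-1,1,\alpha)$. We have

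$$
z-p_\lambda(z)=r-f=G(\alpha-\zeta)-(2G/w-1)r,
$$

and the last term is at most $2G\theta$ in absolute value. Also $(\alpha-\zeta)(\eta-\zeta)\ge(\eta-\zeta)^2$, because $\eta$ is the projection of $\alpha$. Thus (2.3) shows that $d=|\eta-\zeta|$ satisfies $d^2\le2\theta d+2\kappa\lambda/G$. Hence $d\le2\theta+\sqrt{2\kappa\lambda/G}$, and the result follows from $|\xi-\zeta|\le2\theta$. ∎

A variable of the second kind moves by a fixed fraction of its width when $\lambda$ is halved. Since $F(0)>0$ and $F$ tends to zero, there is a rational $a>0$ with $F(8a)<F(6a)$. Fix $a$, and fix rationals $b$ and $h>0$ with

$$
2F(8a)-1\le b-4h,\qquad b+4h\le2F(6a)-1.
$$

These constants depend only on $\rho$, and $h\le\frac14$.

**Lemma 2.3** *Suppose that $w\le a\Lambda/8$, that $|r|\le hw/2$, and that $|f-5a\Lambda|\le\frac34a\Lambda$. If $\lambda=\Lambda$, then $\xi\ge b+3h$. If $\lambda=\Lambda/2$, then $\xi\le b-3h$.*

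**Proof.** The point $x$ is within $2w$ of both bounds. Hence $u-z\le f+2w\le6a\Lambda$ and $l-z\ge f-2w\ge4a\Lambda$. By (2.1), the normalized coordinate of $p_\lambda(z)$ is at least $b+4h$ in the first case and at most $b-4h$ in the second. It differs from $\xi$ by at most $h$. ∎

## 3 Short Paths

The formulation of Chen and Mangasarian introduces multipliers $y$ and $v$ and solves

$$
f(x)=y-v,\qquad x-l=q_\lambda(x-l-y),\qquad u-x=q_\lambda(u-x-v),
$$

where $q_\lambda$ is the smoothed plus function. For the CHKS density, $q_\lambda(\alpha)=\frac12(\alpha+\sqrt{\alpha^2+4\lambda^2})$, and this system reduces to the central path equations

$$
f_i(x)=\frac{\lambda^2}{x_i-l_i}-\frac{\lambda^2}{u_i-x_i},\qquad l<x<u. \tag{3.1}
$$

These can be written as $x=\hat p_\lambda(x-f(x))$, where each component of $\hat p_\lambda$ is the inverse of $t\mapsto t-\lambda^2/(t-l)+\lambda^2/(u-t)$ on $(l,u)$. The proof of Lemma 2.1 therefore gives a unique, continuously differentiable solution $\hat x(\lambda)$. The following estimate is standard for central paths (compare Nesterov and Todd [14]), and we include it as a benchmark.

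**Theorem 3.1** *Let $f$ be as in Lemma 2.1. On $[\Lambda/2,\Lambda]$, the length of $\hat x$ in $\|\cdot\|_w$ is at most $2\sqrt n\log2$. The same bound holds for the total variation of each $\log(\hat x_i-l_i)$ and each $\log(u_i-\hat x_i)$.*

**Proof.** Let $N^2=\sum_i(\hat x_i')^2[(\hat x_i-l_i)^{-2}+(u_i-\hat x_i)^{-2}]$. Differentiate (3.1), multiply by $\hat x'$, and use the positive definiteness of $f'$ to obtain

$$
\lambda^2N^2\le2\lambda\sum_i\hat x_i'\Big(\frac1{\hat x_i-l_i}-\frac1{u_i-\hat x_i}\Big)\le2\lambda\sqrt n\,N.
$$

Thus $N\le2\sqrt n/\lambda$, and $N$ bounds each of the speeds in question. ∎

For the residual (1.2), the corresponding estimate depends on the widths.

**Definition 3.2** *A density has inverse-cube decay if it is even and there are positive constants $c_1,c_2$ with $c_1\le(1+|s|)^3\rho(s)\le c_2$ for all $s$.*

**Lemma 3.3** *Let $\rho$ have inverse-cube decay. If $J$ is an interval of length $\tau>0$, $d=\int_J\rho$, and $g=\int_Js\rho(s)\,ds$, then*

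$$
\frac{1-d}{d}\ge c\,\frac{\min\{1,\tau\}}{\tau^2},\qquad \frac{g^2}{d(1-d)}\le C\min\{1,\tau\}.
$$

**Proof.** The interval $J$ misses one of the half-lines $s>\tau/2$ and $s<-\tau/2$, so $1-d\ge c_1/(2(1+\tau)^2)$. Together with $d\le\min\{1,c_2\tau\}$, this proves the first inequality.

The Cauchy–Schwarz inequality gives $g^2\le d\int_Js^2\rho\le c_2\tau d$, which proves the second inequality for $\tau\le1$. Any set $E$ of probability $\varepsilon$ satisfies

$$
\int_E|s|\rho(s)\,ds\le\int_0^\infty\min\{\varepsilon,c_2t^{-2}\}\,dt=2\sqrt{c_2\varepsilon}.
$$

Since $\rho$ has mean zero, we may bound $|g|$ by applying this to either $J$ or its complement. Hence $g^2\le4c_2\min\{d,1-d\}\le8c_2d(1-d)$, which covers $\tau>1$. ∎

**Theorem 3.4** *If $\rho$ has inverse-cube decay and $f$ is as in Lemma 2.1, then $\ell(f,\Lambda)\le C\sqrt{R(w)}$ for every bounded box and every $\Lambda>0$.*

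**Proof.** Let $d_i\in(0,1)$ and $g_i$ correspond to the interval in (2.2), whose length is $\tau_i=w_i/\lambda$. Along the path, $x_i'=d_iz_i'-g_i$ and $(x')^T(z'-x')=-(x')^Tf'(x)x'\le0$. Eliminating $z'$ gives

$$
\sum_i\frac{1-d_i}{d_i}(x_i')^2\le-\sum_i\frac{g_ix_i'}{d_i}.
$$

By the Cauchy–Schwarz inequality, the left side is then at most $\sum_ig_i^2/(d_i(1-d_i))$. With $\omega_i=\min\{1,\tau_i\}$, Lemma 3.3 yields

$$
\sum_i\omega_i\Big(\frac{\lambda x_i'}{w_i}\Big)^2\le C\sum_i\omega_i .
$$

Since $\omega_i/\min_j\omega_j\le w_i/\min_jw_j$, we obtain $\lambda^2\|x'\|_w^2\le CR(w)$. Integration completes the proof. ∎

## 4 Long Paths

The proof of Theorem 3.4 leaves room for wide variables that move slowly to drive narrow variables that move quickly. We now construct problems in which this happens.

**Definition 4.1** *A curve at level $\Lambda$ is a continuous map $s\mapsto(x(s),\lambda(s))$ on $[0,1]$ with $0<\lambda(s)\le\Lambda$, $\lambda(0)=\Lambda$, and $\lambda(1)=\Lambda/2$. A continuous function on $[0,1]$ crosses $[c,d]$ $N$ times if its values at some points $s_0<\cdots<s_N$ are alternately at most $c$ and at least $d$, starting with either.*

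Such a function has total variation at least $N(d-c)$. If it is piecewise linear and $c<d$, it has at least $N$ pieces.

**Lemma 4.2** *Let $\alpha$ and $\beta$ be continuous on $[0,1]$, let $c_0<\cdots<c_j$, and let $c<d$. Suppose that $\beta\ge d$ wherever $\alpha=c_i$ with $i$ of one parity, and that $\beta\le c$ wherever $\alpha=c_i$ with $i$ of the other parity. If $\alpha$ crosses $[c_0,c_j]$ $N$ times, then $\beta$ crosses $[c,d]$ $jN$ times.*

**Proof.** During each crossing, $\alpha$ takes the values $c_0,\dots,c_j$ in increasing or decreasing order. Concatenate these lists and omit the repeated end values. This gives $jN+1$ points at which the parity of the index alternates. ∎

The construction iterates the reflection $\alpha\mapsto2\operatorname{mid}(-1,1,\alpha)-\alpha$, which covers $[-1,1]$ three times as $\alpha$ runs through $[-3,3]$. Folding by repeated reflections is an idea used by Ben-Tal and Nemirovski [3], and a tripling recursion appears in Mairal and Yu [12]. The feature that matters here is that the quadratic form of $f'$ telescopes. Each tripling then costs a factor of essentially nine in width, which is the rate allowed by Theorem 3.4.

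**Theorem 4.3** *Let $\rho$ be any density and let $1\le\gamma<9$. There is a constant $c=c(\rho,\gamma)>0$ such that*

$$
L_\rho(w)\ge c\sqrt{R(w)}
$$

*whenever, for every $j$, the $j$th smallest width is at most $\gamma^{j-1}\min_iw_i$.*

**Proof.** Write $R=R(w)$ and $w_*=\min_iw_i$, and set

$$
\nu=\frac{\sqrt\gamma}3<1,\qquad B=\prod_{j\ge0}\big(1-\tfrac12\nu^j\big)^{-1},\qquad c_0=\min\Big\{1,\frac{ah^2}{64\kappa B^2}\Big\}.
$$

Choose $\Lambda\ge\max\{8/a,1/\kappa\}\max_iw_i$. If $c_0R<9$, take $f_j=a\Lambda(5+\xi_j/4)$ for all $j$. Lemma 2.3 then gives $\ell(f,\Lambda)\ge3h\ge h\sqrt{c_0R}$.

Otherwise let $m\ge1$ be the largest integer with $9^m\le c_0R$. For $j\le m$, the $j$ smallest widths sum to at most $9^jw_*/8\le Rw_*/8$. Hence $m<n$, and we can number the variables so that

$$
w_k\le\gamma^{m-k}w_*\quad(1\le k\le m),\qquad V=\sum_{j>m}w_j\ge\tfrac12Rw_* .
$$

Let $E_0=a\Lambda Vh^2$, and for $1\le k\le m$ let

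$$
\varepsilon_k=\tfrac14\nu^{m-k},\qquad \sigma_k=\frac3{1-2\varepsilon_k},\qquad E_k=\frac{E_0}{(\sigma_1\cdots\sigma_k)^2}.
$$

Define the affine functions

$$
\alpha_0=\frac1h\Big(\frac1V\sum_{j>m}w_j\xi_j-b\Big),\qquad \alpha_k=\sigma_k(2\xi_k-\alpha_{k-1}),
$$

and the mapping

$$
f_k=\frac{E_k}{w_k}(\xi_k-\alpha_{k-1})\quad(k\le m),\qquad f_j=a\Lambda\big(5+\tfrac14\xi_j\big)\quad(j>m).
$$

We first prove that $f'$ is positive definite. Let a dot denote the derivative in a direction $v$, so that $v_i=w_i\dot\xi_i/2$. Since

$$
4\dot\xi_k(\dot\xi_k-\dot\alpha_{k-1})=\dot\alpha_k^2/\sigma_k^2-\dot\alpha_{k-1}^2,
$$

we have, with $E_{m+1}=0$,

$$
8\,v^Tf'v=a\Lambda\sum_{j>m}w_j\dot\xi_j^2-E_1\dot\alpha_0^2+\sum_{k=1}^m\Big(\frac{E_k}{\sigma_k^2}-E_{k+1}\Big)\dot\alpha_k^2 .
$$

The first term is at least $E_0\dot\alpha_0^2$ by the Cauchy–Schwarz inequality, and $E_1<E_0$. The coefficients in the last sum are positive because the $\sigma_k$ increase strictly. Thus the form is nonnegative. It vanishes only if $\dot\xi_j=0$ for $j>m$ and $\dot\alpha_0=\cdots=\dot\alpha_m=0$, and then $v=0$.

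We now follow the path. The number $G_k=E_k/w_k$ satisfies

$$
\frac{2\kappa\Lambda}{G_k}\le\frac{2\kappa B^2\,9^k\gamma^{m-k}w_*}{ah^2V}\le\frac{4\kappa B^2}{ah^2}\,\frac{9^m}{R}\,\nu^{2(m-k)}\le\varepsilon_k^2 .
$$

In particular $G_k\ge32\kappa\Lambda\ge w_k$. Lemma 2.2 with $\theta=0$ shows that for $\lambda\le\Lambda$ the path satisfies

$$
|\xi_k-\operatorname{mid}(-1,1,\alpha_{k-1})|\le\varepsilon_k. \tag{4.1}
$$

Consequently $\alpha_k\ge3$ when $\alpha_{k-1}\in\{-3,1\}$, and $\alpha_k\le-3$ when $\alpha_{k-1}\in\{-1,3\}$.

Lemma 2.3 shows that $\alpha_0$ crosses $[-3,3]$ as $\lambda$ goes from $\Lambda$ to $\Lambda/2$. By Lemma 4.2, $\alpha_k$ crosses this interval $3^k$ times, and $\xi_m$ crosses $[-\frac34,\frac34]$ $3^{m-1}$ times. Therefore $\ell(f,\Lambda)\ge3^m/4\ge\sqrt{c_0R}/12$. ∎

Theorems 3.4 and 4.3 show that, on these boxes, $L_\rho(w)$ has exact order $\sqrt{R(w)}$ for densities with inverse-cube decay, and that no density has a smaller order. For $w_j=\gamma^j$ with $1<\gamma<9$, this order is $\gamma^{n/2}$.

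The two theorems also settle the dependence on the aspect ratio $W=\max w_i/\min w_i$ when $W\le8^{n/2}$ and $n\ge2$. We always have $R\le nW$, and the widths $\min\{8^{j-1},W\}$ give $R\ge nW/3$. For the best densities, the worst-case length therefore has order $\sqrt{nW}$.

The mapping in Theorem 4.3 is not a gradient, and the theorem concerns exact minimizers. Exponential growth needs neither restriction.

**Theorem 4.4** *Let $\rho$ be any density and let $0<\varepsilon\le\frac18$. There are constants $\theta,\Lambda>0$ and an integer $\Gamma$, depending only on $\rho$ and $\varepsilon$, with the following property. For each $n=m+1\ge2$ there is a strictly convex quadratic $Q$, with rational coefficients of $O_{\rho,\varepsilon}(n)$ bits, such that for $f=\nabla Q$ on the box $\prod_{k=0}^m[0,\Gamma^{-k}]$, every curve at level $\Lambda$ with*

$$
|r_k|\le\theta w_k,\qquad 0\le k\le m,
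$$

*satisfies:*

*(a) for each $\eta\in\{-1,1\}^m$, some point of the curve has $|\xi_k-\eta_k|\le\varepsilon$ for all $1\le k\le m$;*

*(b) $\xi_m$ crosses $[-1+\varepsilon,1-\varepsilon]$ $3^{n-2}$ times.*

**Proof.** Let $\Lambda=8/a$ and $\theta=\min\{h/2,\varepsilon/16\}$, and let $G\ge8\kappa\Lambda/\varepsilon^2$ be a positive integer. Define $\alpha_0=(\xi_0-b)/h$, $\alpha_k=4(2\xi_k-\alpha_{k-1})$, and

$$
Q=\frac{a\Lambda}2\Big(5\xi_0+\frac{\xi_0^2}8\Big)+\frac G2\sum_{k=1}^mw_k\Big(\frac{\xi_k^2}2-\xi_k\alpha_{k-1}\Big).
$$

For $j<k$, the coefficient $c_{kj}$ of $\xi_j$ in $\alpha_{k-1}$ satisfies $|c_{kj}|\le4^{k-j}/h$. With $e_j=\sum_{k>j}\Gamma^{j-k}c_{kj}\xi_k$, the gradient with respect to $x$ is

$$
f_0=a\Lambda\big(5+\tfrac14\xi_0\big)-Ge_0,\qquad f_j=G(\xi_j-\alpha_{j-1}-e_j)\quad(j\ge1).
$$

In the variables $\sqrt{w_k}\,\xi_k$, the Hessian of $Q$ has diagonal entries $a\Lambda/8$ and $G/2$. Its off-diagonal entries are bounded by $(G/2h)(4/\sqrt\Gamma)^{|k-j|}$. On the curve $|\xi_k|\le2$, so $|e_j|\le(2/h)\sum_{i\ge1}(4/\Gamma)^i$.

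We can thus choose $\Gamma$, independently of $n$, so that the Hessian is strictly diagonally dominant and $|e_j|\le\min\{\varepsilon/4,a\Lambda/(4G)\}$ on the curve. Then $Q$ is strictly convex, and its coefficients have the stated size.

Lemma 2.3 shows that $\alpha_0$ crosses $[-3,3]$, and Lemma 2.2 gives (4.1) with $\varepsilon_k=\varepsilon$. Since $4(1-2\varepsilon)\ge3$, part (b) follows as in Theorem 4.3.

For (a), suppose that the image of a closed interval under $\alpha_{k-1}$ contains $[-3,3]$. Some closed subinterval has image exactly $\eta_k\cdot[1,3]$. On this subinterval $|\xi_k-\eta_k|\le\varepsilon$, and the image of $\alpha_k$ contains $[-3,3]$. Induction on $k$ produces nested intervals, and any point of the last one satisfies (a). ∎

Thus a polygonal curve in this neighborhood needs at least $3^{n-2}$ segments to halve $\lambda$. Part (a) resembles the behavior found in [9], with the widths playing the role of the redundant constraints.

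## 5 The Unit Cube

The results of Section 4 suggest rescaling the box to $[0,1]^n$. For densities with inverse-cube decay, this reduces the Euclidean length to $O(\sqrt n)$. We now show that it does not recover the logarithmic bound in Theorem 3.1, for any density.

The reason is that the smoothed mid function approaches its bounds too quickly. For the CHKS plus function, $Tq_\lambda(-T)$ tends to $\lambda^2$ as $T\to\infty$. On $[0,1]$, in contrast, (2.1) and $\kappa<\infty$ force $Tp_\lambda(-T)\to0$. A variable close to a bound can therefore act like an unsmoothed variable. Throughout this section $l_i=0$ and $u_i=1$, and we redefine the scaled coordinates $\xi_k$.

**Lemma 5.1** *Let $0<\lambda\le\Lambda$, and let $T,\delta>0$ satisfy*

$$
T\ge4\kappa\Lambda,\qquad 32\min\{\kappa\Lambda,F(T/\Lambda)\}\le\delta\le\tfrac1{16}\min\{T,2\}. \tag{5.1}
$$

*Suppose that $x=\delta\xi\ge0$, that $|r|\le x/2$, and that $f=G(\xi-\beta)$ with $G\ge20T$. Then $\xi\le2|\beta|+1$. If $|\beta|\le2$, then $|\xi-\beta_+|\le\frac1{16}$.*

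**Proof.** By (2.1) and Lemma 2.4 of [10], $p_\lambda(-T)\le\delta/32$. Markov's inequality shows that $\lambda s\le T/2$ with probability at least $\frac12$, so $p_\lambda(T)\ge\frac14\min\{T,2\}\ge4\delta$. Also $x/2\le p_\lambda(z)\le3x/2$.

If $\xi>\frac1{16}$, then $p_\lambda(z)>\delta/32$, so $z>-T$ and $G(\xi-\beta)<\delta\xi+T$. Hence

$$
\xi-\beta<\tfrac1{20}+\tfrac1{320}\xi .
$$

This gives $\xi\le2|\beta|+1$, and it gives $\xi\le\beta_++\frac1{16}$ when $\beta\le2$. Both bounds are trivial if $\xi\le\frac1{16}$.

If $\xi<\beta_+-\frac1{16}$ and $\beta\le2$, then $z\ge G/16\ge T$. Thus $3x/2\ge4\delta$, which contradicts $\xi<2$. ∎

Only one bound is active here, so we fold in two rather than in three. Let $\Gamma=10^6$. For real variables $\alpha_0,\xi_1,\dots,\xi_m$, define

$$
\alpha_k=4(2\xi_k-\alpha_{k-1})-2,\qquad P=\sum_{k=1}^m\Gamma^{1-k}\Big(\frac{\xi_k^2}2-\xi_k\alpha_{k-1}\Big),
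$$

and define $\beta_k$ by $\partial P/\partial\xi_k=\Gamma^{1-k}(\xi_k-\beta_k)$.

**Lemma 5.2** *The quadratic $P+8\alpha_0^2$ is strictly convex. At any point where $|\xi_k|\le2|\beta_k|+1$ for all $k$, we have*

$$
|\partial P/\partial\alpha_0|\le16(1+|\alpha_0|),
$$

*and $|\beta_j-\alpha_{j-1}|\le\frac1{16}$ for each $j$ with $|\alpha_{j-1}|\le1$.*

**Proof.** In $\alpha_{k-1}$, the coefficient of $\alpha_0$ is $\pm4^{k-1}$, and the coefficient of $\xi_j$ is $\pm2\cdot4^{k-j}$ for $j<k$. In the variables $4\alpha_0$ and $\Gamma^{(1-k)/2}\xi_k$, the Hessian of $P+8\alpha_0^2$ has unit diagonal. Its other entries have absolute values $\frac14(4/\sqrt\Gamma)^{k-1}$ and $2(4/\sqrt\Gamma)^{|k-j|}$, so it is strictly diagonally dominant.

Fix $j$, and let $A=|\alpha_{j-1}|$ and $X=\max_{k\ge j}32^{j-k}|\xi_k|$. For $k\ge j$, summing geometric series gives

$$
|\alpha_{k-1}|\le4^{k-j}(A+1)+2\sum_{i=j}^{k-1}4^{k-i}|\xi_i|\le32^{k-j}\big(A+1+\tfrac27X\big),
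$$

$$
|\beta_k-\alpha_{k-1}|\le2\sum_{i>k}(4/\Gamma)^{i-k}|\xi_i|\le32^{k-j}X/1000 .
$$

The hypothesis now implies $X\le2A+3+(\frac47+\frac1{500})X$, and thus $X\le5A+8$. If $A\le1$, then $|\beta_j-\alpha_{j-1}|\le13/1000$. Taking $j=1$ gives

$$
|\partial P/\partial\alpha_0|\le X\sum_{i\ge0}(128/\Gamma)^i\le2X\le16(1+|\alpha_0|).
$$

∎

Suppose that along a curve

$$
|\xi_k-(\alpha_{k-1})_+|\le\tfrac18\quad\text{whenever}\quad|\alpha_{k-1}|\le1. \tag{5.2}
$$

Then $\alpha_k\ge1$ when $\alpha_{k-1}=\pm1$, and $\alpha_k\le-1$ when $\alpha_{k-1}=0$. By Lemma 4.2, condition (5.2) doubles the number of crossings of $[-1,1]$.

It remains to drive $\alpha_0$ with data of moderate size. A light tail allows this at a fixed value of $\lambda$, and a heavy tail allows it at a small value. The two cases cover all densities.

**Theorem 5.3** *Let $\rho$ be any density and let $n=m+1\ge2$. There are a strictly convex quadratic $Q(x_0,\dots,x_m)$ and numbers $\Lambda,\delta>0$, all specified by rationals of $O(n)$ bits, with the following property. For $f=\nabla Q$ on $[0,1]^n$, along every curve at level $\Lambda$ with*

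$$
|r_k|\le\tfrac1{100}\min\{x_k,1-x_k\},\qquad 0\le k\le m,
$$

*either $x_m$ or $1-x_m$ crosses $[\delta/8,7\delta/8]$ $2^{n-2}$ times.*

**Proof.** The alternative $1-x_m$ accounts for the reflection in Section 2, so assume that $F(0)>0$.

We first choose the parameters. Let $\mathcal G$ be the set of integer powers of $4/3$, and let $\phi(t)=\sqrt t\,F(6t)$. This function is positive for small $t$, and it tends to zero as $t\to0$ and as $t\to\infty$. Let $N$ be a large even power of $4/3$.

- If $F(6N)\le N^{-3/2}$, let $t$ be a fixed maximizer of $\phi$ on $\mathcal G$. Set $\Lambda=1/t$, $T=6N\Lambda$, and $\delta=32N^{-3/2}$.
- If $F(6N)>N^{-3/2}$, let $t$ maximize $\phi$ on $\mathcal G\cap[N,\infty)$. Then $1/N<\phi(t)\le\kappa/\sqrt t$, so $N\le t\le\kappa^2N^2$. Set $\Lambda=1/t$, $\delta=32\lceil\kappa\rceil\Lambda$, and $T=16\delta$.

In both cases (5.1) holds for large $N$, and

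$$
F(8t)\le\tfrac78F(6t),\qquad \delta T\le CN^{-1/2}F(6t).
$$

The first inequality follows from $\phi(4t/3)\le\phi(t)$. The second is immediate in the first case, and in the second it follows from $t^2F(6t)\ge t^{3/2}/N\ge N^{1/2}$.

Choose a rational $\mu$ with $\mu\le F(6t)\le1.01\mu$, and put $E=20\,\delta T\,\Gamma^{m-1}$. Taking $N$ of order $\Gamma^{2m}$, with a large enough constant, ensures that $E\le10^{-5}\mu$. Since $F(6t)\ge2^{-O(n)}$, all these numbers can be chosen with $O(n)$ bits.

Now set $y=x_0/\mu$, $\alpha_0=25(y-0.95)$, and $\xi_k=x_k/\delta$ for $k\ge1$, and define

$$
Q=\tfrac72x_0+\tfrac12\big(1+\mu^{-1}\big)x_0^2+EP .
$$

Up to affine terms, $x_0^2/(2\mu)$ equals $\mu\alpha_0^2/1250$. Since $\mu/1250\ge8E$, Lemma 5.2 shows that $Q$ is strictly convex.

For $k\ge1$ we have $f_k=20T\Gamma^{m-k}(\xi_k-\beta_k)$. Lemma 5.1 therefore supplies the hypothesis of Lemma 5.2 along the curve, and the two lemmas together give (5.2). Since $1+|\alpha_0|\le25(1+y)$, Lemma 5.2 also gives

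$$
\big|z_0+\tfrac72+y\big|=\frac{25E}\mu\Big|\frac{\partial P}{\partial\alpha_0}\Big|\le\frac{1+y}{10}.
$$

We claim that $\alpha_0$ crosses $[-1,1]$. At $\lambda=\Lambda$, if $y\le1$, then $z_0\ge-5$, and (2.1) gives $p_\Lambda(z_0)\ge F(6t)\ge\mu$. Hence $y\ge0.99$ in any case, and $\alpha_0\ge1$.

At $\lambda=\Lambda/2$, if $y\ge0.9$, then $z_0\le-4$, and (2.1) gives $0.99\,x_0\le F(8t)\le\frac78(1.01)\mu$. This contradicts $y\ge0.9$. Hence $\alpha_0<-1$, and the claim is proved.

By (5.2), $\alpha_{m-1}$ crosses $[-1,1]$ $2^{m-1}$ times, and $\xi_m$ crosses $[\frac18,\frac78]$ as many times. ∎

For comparison, Theorem 3.1 allows the CHKS path of Chen and Mangasarian fewer than $\sqrt n$ such crossings on the same problem.

The amplitude $\delta$ in Theorem 5.3 is small, as Theorem 3.4 requires for densities with inverse-cube decay. For the normal density, and for the logistic density used in [7], the oscillations can span a third of the cube.

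**Theorem 5.4** *Let $\rho$ have mean zero and finite variance. For each $n=m+1\ge2$ there are a strictly convex quadratic $Q$ and a number $\Lambda>0$ such that $\ell(\nabla Q,\Lambda)\ge2^{n-2}/3$ on $[0,1]^n$.*

**Proof.** Keep $n$ fixed and let $\Lambda\to0$. Define

$$
e=\int\big(\Lambda|s|-\tfrac14\big)_+\rho(s)\,ds,\qquad \delta=32F(1/\Lambda)+e+\Lambda^3,\qquad E=20\,\delta\,\Gamma^{m-1}.
$$

Since the variance is finite, all three numbers are $o(\Lambda^2)$, and (5.1) holds with $T=1$ for small $\Lambda$. Since the mean is zero,

$$
|p_\lambda(z)-z|\le e\qquad\text{for }\tfrac14\le z\le\tfrac34,\quad\lambda\le\Lambda. \tag{5.3}
$$

Set $\alpha_0=16x_0/(\kappa\Lambda)-6$, $\xi_k=x_k/\delta$ for $1\le k<m$, and $\xi_m=2x_m-1$. By Lemma 5.2, $Q=\frac12x_0^2+EP$ is strictly convex for small $\Lambda$. On the path, Lemma 5.1 applies for $1\le k<m$, and $|\xi_m|\le1$. Hence the hypothesis of Lemma 5.2 holds, and so does (5.2) for $k<m$.

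Lemma 5.2 gives $|z_0|=o(1)(\Lambda+x_0)$. The function $p_\lambda$ is nonexpansive, and

$$
p_\lambda(0)=\lambda\int_0^{1/\lambda}F(t)\,dt=\big(\tfrac12\kappa+o(1)\big)\lambda .
$$

Thus $x_0=\kappa\lambda/2+o(\Lambda)$, and $\alpha_0$ goes from $2+o(1)$ at $\Lambda$ to $-2+o(1)$ at $\Lambda/2$. It follows that $\alpha_{m-1}$ crosses $[-1,1]$ $2^{m-1}$ times.

On the path, $p_\lambda(z_m)-z_m=f_m=40\delta(\xi_m-\beta_m)$. Suppose that $\alpha_{m-1}=-1$ and $x_m>\frac13$. Then $\beta_m\le-\frac{15}{16}$, so $f_m>20\delta>e$. On the other hand, (5.3) and $e\le\frac1{16}$ show that $z_m>\frac14$. Since $p_\lambda(z)-z$ is nonincreasing, (5.3) gives $f_m\le e$, a contradiction.

Thus $x_m\le\frac13$ when $\alpha_{m-1}=-1$. In the same way, $x_m\ge\frac23$ when $\alpha_{m-1}=1$. By Lemma 4.2, $x_m$ crosses $[\frac13,\frac23]$ $2^{n-2}$ times. ∎

## 6 Concluding Remarks

The convergence theorem of [10] applies to all of our examples. The examples show that it cannot be supplemented by a path estimate like Theorem 3.1, for any density. The cause is the convolution in (1.2) and not the number of variables, since (3.1) is also a smoothed equation in $n$ variables.

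The lower bounds concern curves that stay near the path, relative either to the widths or to the distances from the bounds. They give no iteration bound for methods that only require $\|r_\lambda\|$ to be of order $\lambda$, or that leave these neighborhoods between successive values of $\lambda$. They also do not cover scalings of $f$ that depend on the problem data.

Theorem 4.3 needs some restriction on the widths. For the CHKS density and affine $f$, the paths in a given dimension form a semialgebraic family, so their normalized lengths are bounded in terms of $n$ alone. We do not know whether the constant $9$ can be increased.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

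[3] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[4] J. V. Burke and S. Xu, *The global linear convergence of a noninterior path-following algorithm for linear complementarity problems*, Math. Oper. Res., 23 (1998), pp. 719–734.

[5] B. Chen and X. Chen, *A global linear and local quadratic continuation smoothing method for variational inequalities with box constraints*, Comput. Optim. Appl., 17 (2000), pp. 131–158.

[6] B. Chen and P. T. Harker, *Smooth approximations to nonlinear complementarity problems*, SIAM J. Optim., 7 (1997), pp. 403–420.

[7] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl., 5 (1996), pp. 97–138.

[8] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, *Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming*, arXiv:2604.04376, 2026.

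[9] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Programming, 113 (2008), pp. 1–14.

[10] S. A. Gabriel and J. J. Moré, *Smoothing of mixed complementarity problems*, Preprint MCS-P541-0995, Argonne National Laboratory, Argonne, Illinois, 1995.

[11] B. Gärtner, M. Jaggi, and C. Maria, *An exponential lower bound on the complexity of regularization paths*, arXiv:0903.4817, 2009.

[12] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, in Proceedings of the 29th International Conference on Machine Learning, 2012.

[13] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Study, 7 (1978), pp. 61–73.

[14] Yu. Nesterov and M. J. Todd, *On the Riemannian geometry defined by self-concordant barriers and interior-point methods*, Found. Comput. Math., 2 (2002), pp. 333–361.
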